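# Harmonizing Gradients by Class Weights Is Easy for Two Classes and PPAD-Complete for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Harmonizing Gradient Descent (OHGD) reweights two classes so that they contribute equal gradient magnitude. This study asks how far that goal can be extended. We consider linear classifiers with weight decay, trained under class weights on instances of norm at most one. The loss is either softmax or the one-vs-rest squared hinge.

Weights that exactly harmonize the trained classifier always exist. With two classes they can be approximated to any precision in polynomial time. With three classes the problem is PPAD-complete, and the approximation threshold is sharp. For all constants $1<\Lambda'<\Lambda$, it is PPAD-hard to reach gradient imbalance $\Lambda'$ on data where inverse-frequency weights already reach $\Lambda$. The three-class instances are exponentially ill-conditioned. With many classes, the same threshold holds for polynomially conditioned data.

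The lower bounds come from one construction, in which the per-class gradient magnitudes reproduce an arbitrary ReLU circuit of the class weights.

## 1 Introduction

A classifier trained on a skewed data stream tends to neglect its rare classes. The simplest remedy is to count instances and weight each class by its inverse frequency. Zhou *et al.* [2023] argue that one should balance gradients instead. Their method, OHGD, records the total length of the steps caused by each of two classes and adjusts the class weights to drive the ratio of these totals to one. They leave multiclass problems as future work, and [Zhou *et al.*, 2025] proposes a multiclass rule.

The goal is a fixed-point condition. The weights determine the model, the model determines the gradients, and the gradients must in turn be balanced by the weights. Since training is convex, one might expect a good update rule to reach this fixed point, or at least to get closer than counting does. We show that from three classes onward no efficient rule can guarantee either, unless PPAD is tractable.

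All results concern class-weighted linear models with weight decay, under either of the two losses above. They use a condition number $Q$, which grows as the weight decay or the smallest instance norm shrinks. Our contributions are as follows.

- *Construction.* For every ReLU circuit, we build a data set of polynomial size whose per-class gradient magnitudes follow the circuit as the class weights vary (Theorem 2).
- *Two versus three classes.* Harmonizing takes polynomial time for two classes and is PPAD-complete for three. It stays hard if one only asks to beat inverse-frequency weights by a constant factor (Theorems 1 and 3). These instances have exponentially large $Q$. For a fixed number of classes, a fixed precision and polynomial $Q$, the problem is easy.
- *An unconditional separation.* Suppose a method sees only the per-class gradient magnitudes of trained models, up to a small constant relative error. Then $O(\log Q)$ trainings suffice for two classes, whereas three classes need $Q^{\Omega(1)}$ (Theorem 4).
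- *Many classes and streams.* With many classes, the sharp threshold holds for polynomial $Q$ (Theorem 5). It then applies to one-pass learners on i.i.d. streams whose model settles (Corollary 1).

Section 2 reviews earlier work. Section 3 states the problem, proves the upper bounds and analyzes the construction. Section 4 derives the lower bounds, and Section 5 concludes.

## 2 Related Work

### 2.1 Gradient Balancing

Rescaling per-class gradients goes back at least to [Anand *et al.*, 1993]. GradNorm [Chen *et al.*, 2018] and Equalization Loss v2 [Tan *et al.*, 2021] adjust weights from observed gradient magnitudes. Francazi *et al.* [2023] analyze descent with normalized class-mean gradients. The analyses in [Zhou *et al.*, 2023; 2025] concern regret and do not address the cost of reaching a harmonized model. We know of no earlier computational lower bound for that task.

### 2.2 Complexity of Fixed Points

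The class PPAD [Papadimitriou, 1994] captures the computation of Brouwer fixed points. We reduce from the two-dimensional Sperner problem [Chen and Deng, 2009; Friedl *et al.*, 2009] and from Pure-Circuit [Deligkas *et al.*, 2022].

Several ingredients have precedents. Simulating a circuit by penalties of geometrically decreasing weight is an idea of Krentel [1990]. Fearnley *et al.* [2024] use it in quadratic programs, and they also describe exact interpolation by piecewise linear circuits. Mehta [2014] encodes a fixed-point circuit in a linear program with few parameters. Gärtner *et al.* [2012] show that an SVM solution path can have exponentially many bends. Theorem 2 resembles the theorem that market excess demand can be arbitrary [Debreu, 1974].

The new step here is to realize a circuit with only labeled instances and a standard multiclass loss, uniformly over all class weights, so that its output appears as a gradient magnitude.

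## 3 Methodology

### 3.1 Problem Formulation

**Assumption 1.** *A data set consists of $K\ge2$ nonempty multisets $S_1,\dots,S_K$ of rational vectors with $0<\|x\|\le1$, and a rational weight decay $\mu\in(0,1]$.*

Its condition number is $Q=K/(\mu x_{\min})$, where $x_{\min}$ is the smallest instance norm. A model is a matrix $W$ with rows $w_1,\dots,w_K$, measured in the Frobenius norm. The loss on an instance of class $k$ is one of

$$\mathcal L(W|x,k)=\tfrac12\sum_j(1-\sigma_{jk}\,w_j\cdot x)_+^2,\qquad \mathcal L(W|x,k)=\ln\sum_j e^{w_j\cdot x}-w_k\cdot x,$$

where $\sigma_{kk}=1$ and $\sigma_{jk}=-1$ for $j\neq k$. The first loss corresponds to OHGD, whose step is a class factor times the hinge loss times the hinge gradient. Every statement below holds for both losses.

Let $\Delta$ be the probability simplex in $\mathbb R^K$. For class weights $\alpha\in\Delta$, the trained model $W_\alpha$ minimizes

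$$F_\alpha(W)=\sum_k\frac{\alpha_k}{|S_k|}\sum_{x\in S_k}\mathcal L(W|x,k)+\frac\mu2\|W\|^2 .$$

Weight decay replaces the bounded domain of [Zhou *et al.*, 2023] and makes $W_\alpha$ unique. The vector $\alpha^\circ=(1/K,\dots,1/K)$ is inverse-frequency weighting.

**Definition 1.** *The response of class $k$ and the gradient imbalance are*

$$R_k(\alpha)=\frac{\alpha_k}{|S_k|}\sum_{x\in S_k}\|\nabla\mathcal L(W_\alpha|x,k)\|,\qquad GI(\alpha)=\frac{\max_kR_k(\alpha)}{\min_kR_k(\alpha)}\in[1,\infty].$$

Thus $GI(\alpha)=1$ is the goal in Eq. 5 of [Zhou *et al.*, 2023], for weights and a model that have settled.

**Lemma 1.** *For all $\alpha,\beta\in\Delta$ and all $k$,*

$$R_k(\alpha)\le2Q\alpha_k,\qquad |R_k(\alpha)-R_k(\beta)|\le4Q^2\|\alpha-\beta\|_1,\qquad \max_jR_j(\alpha)\ge\frac1{4Q}.$$

*Proof.* The loss at $0$ is at most $K/2$, so $\|W_\alpha\|^2\le K/\mu\le Q$. Each loss gradient is 1-Lipschitz, and its norm at $0$ lies in $[x_{\min}/2,\sqrt K]$. Its norm at $W_\alpha$ is therefore at most $2Q$, which gives the first bound.

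Strong convexity gives $\mu\|W_\alpha-W_\beta\|\le\|\nabla F_\alpha(W_\beta)\|\le2Q\|\alpha-\beta\|_1$, which gives the second.

Finally, $\sum_jR_j\ge\mu\|W_\alpha\|$ by stationarity, and $\sum_jR_j\ge x_{\min}/2-\|W_\alpha\|$ by the Lipschitz property. Hence $\sum_jR_j\ge\mu x_{\min}/4=K/(4Q)$. □

A *$\xi$-accurate training* takes $\alpha$ and returns each $R_k(\alpha)$ with error at most $\xi\max_jR_j(\alpha)$. By Lemma 1 and the ellipsoid method [Grötschel *et al.*, 1988], it takes time polynomial in the input length and $\log(1/\xi)$.

**Theorem 1.** *Every data set has weights with $GI=1$. For $\varepsilon\in(0,1]$, the problem of finding weights with $GI\le1+\varepsilon$ is in PPAD. It can be solved with $(Q/\varepsilon)^{O(K)}$ trainings of accuracy $\varepsilon/20$. For $K=2$, $O(\log(Q/\varepsilon))$ such trainings suffice, so the time is polynomial.*

*Proof.* Let $\Phi(\alpha)$ be the Euclidean projection of $\alpha-R(\alpha)$ onto $\Delta$. Then $\Phi_k=(\alpha_k-R_k+\tau)_+$ for some $\tau$.

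Suppose $\|\Phi(\alpha)-\alpha\|_\infty\le\delta<1/(8Q^2)$. Every class then has $R_k\ge\tau-\delta$. A class of largest response has $\alpha_k\ge1/(8Q^2)$ by Lemma 1, so $\Phi_k>0$ and $R_k\le\tau+\delta$. Therefore $\min_k R_k\ge(1-8Q\delta)\max_k R_k$.

Brouwer's theorem provides a point with $\delta=0$, and $\delta=\varepsilon/(16Q^2)$ suffices for $GI\le1+\varepsilon$. Finding such an approximate fixed point is in PPAD whenever the map has an at most exponential Lipschitz constant and can be evaluated to exponential precision in polynomial time [Papadimitriou, 1994; Etessami and Yannakakis, 2010]. Both conditions hold for $\Phi$.

For the algorithms, accept $\alpha$ when its estimated responses are positive and within a factor $1+\varepsilon/2$ of each other. An accepted point has $GI\le1+\varepsilon$. By Lemma 1, all points within $\ell_1$-distance $\Omega(\varepsilon/Q^3)$ of an exact solution are accepted, so grid search succeeds.

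For $K=2$, the difference $R_1-R_2$ has opposite signs at the two ends of $\Delta$, and its estimated sign is correct at every rejected point. Bisection therefore reaches an accepted point in $O(\log(Q/\varepsilon))$ steps. □

### 3.2 Encoding a Circuit in a Data Set

A *circuit* has $K$ input nodes of depth $0$, with values $v_j=\alpha_j$, and $s$ gates. Gate $i$ has depth $d_i\in\{1,\dots,D\}$ and value $v_i=(\sum_ja_{ij}v_j)_+$, where the sum runs over nodes of smaller depth. The coefficients are rational, and an integer $A\ge2$ bounds every $\sum_j|a_{ij}|$. Designated gates give the outputs $f_1(\alpha),\dots,f_K(\alpha)$.

Constants are available because $\sum_j\alpha_j=1$, and signed values are differences of gates. Circuits can thus compute affine maps, $\min$, $\max$, $|\cdot|$ and $\mathrm{clip}(x)=\min\{1,x_+\}$.

Given an accuracy $\gamma\in(0,1)$ and a large absolute constant $c$, put

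$$N=4s+2K^2+7,\qquad H=2NKA^{D+1},\qquad \theta=1/\lceil cH^3/\gamma\rceil,$$

$$M=\theta^{-3},\qquad \nu=\theta^{2D+4},\qquad r=\theta^6\nu^2,\qquad B=M^2/(\theta\nu).$$

The features are divided into $K$ disjoint blocks. We describe an instance by a linear form in the variables of one block. Its feature vector is the coefficient vector of that form divided by $2B$.

**Algorithm 1** (construction of block $k$).

1. Let $o$ be the gate that outputs $f_k$. Append a gate $*$ of depth $D+1$ with value $(-v_o)_+=0$.
2. Create variables $b$, $e$, and $z_i$ for every node $i$. For each gate write $t_i=\sum_ja_{ij}z_j$. In particular, $t_*=-z_o$.
3. Add the following *private* instances, all labeled $k$:
   - the three *anchors* $b,\ b,\ -b$;
   - for each gate $i$, including $*$, the two *springs* $\pm\theta^{d_i+1}(z_i-t_i)$;
   - for each gate $i\ne*$, two copies of the *wall* $Mz_i$;
   - the two *probes* $Mz_*\pm Be$.
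4. For each input $j$ and each class $l$, add the two *shared* instances $\pm\theta(z_j-\mathbb I_{(j=l)}b)$, both labeled $l$.

Each class receives $N$ instances in total, all of norm at most one. Set $\mu=r/(4B^2NK)$ for the hinge loss and $\mu=rK/(4B^2N(K-1))$ for softmax.

**Remarks.** The shared instances load the class weights into the inputs. A spring pulls $z_i$ toward $t_i$ while a wall keeps it nonnegative, so together they evaluate a gate. The probes are the walls of the last gate, and they resist a force proportional to $f_k$. Their large $e$-components cancel in the total gradient but dominate the sum of gradient norms.

### 3.3 Theoretical Justification

In this subsection, constants hidden in $O(\cdot)$ are absolute. They do not depend on $c$, which is fixed last.

For the hinge loss let $\varphi(m)=\frac12(1-m)_+^2$ and $\chi=\sqrt K$. For softmax let $\varphi(m)=\ln(1+(K-1)e^{-m})$ and $\chi=\sqrt{K/(K-1)}$. Define the convex functions

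$$\psi(m)=\varphi(m)+\varphi(-m)-2\varphi(0)\ge0,\qquad \pi(b)=2\varphi(b)+\varphi(-b).$$

**Lemma 2.** *Both losses have the following properties.*

*(a) $\varphi(m)\ge(-m)_+$ and $-1-(-m)_+\le\varphi'(m)\le0$. For $m\ge0$, $\varphi(m)\le Ke^{-m}$.*

*(b) For some $\kappa\in[1/K,2]$, $\psi'(m)=\kappa m(1+O(m^2))$ on $[-1,1]$.*

*(c) The minimizer $b_0$ of $\pi$ is at least $1/3$, and $\pi''\ge1/4$ within distance $1/2$ of it.*

*Proof.* Part (a) is immediate. For the hinge loss, $\psi'(m)=2m$ and $\pi'(b)=3b-1$ on $[-1,1]$.

For softmax, put $q=K-1$. Then

$$\psi'(m)=\frac{2q\sinh m}{q^2+1+2q\cosh m}.$$

The denominator lies between $K^2$ and $K^2\cosh m$, so (b) holds with $\kappa=2q/K^2$. Also $\exp(b_0)=(q+\sqrt{q^2+8})/2\in[\max\{2,q\},2q]$. Within distance $1/2$ of $b_0$, the number $\rho=\exp(b)/q$ lies in $[0.6,3.3]$, and $\pi''(b)\ge2\rho/(1+\rho)^2\ge1/4$. □

We next reduce the multiclass objective to a scalar one. For gates $i$ and inputs $j$, define the nonnegative costs

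$$E_i=\psi\big(\theta^{d_i+1}(z_i-t_i)\big)+2\varphi(Mz_i),\qquad E_j=\sum_l\alpha_l\,\psi\big(\theta(z_j-\mathbb I_{(j=l)}b)\big).$$

Let $u=(b,z)$ minimize

$$J(u)=\alpha_k\Big[\pi(b)+\sum_{\text{gates }i}E_i\Big]+\sum_{\text{inputs }j}E_j+\frac r2\|u\|^2.\tag{1}$$

The *margin* of an instance in block $k$ is the value of its form at this $u$, with $e=0$.

**Lemma 3.** *At $W_\alpha$, a private instance $x$ with margin $m$ has gradient norm $\chi|\varphi'(m)|\,\|x\|$. A shared instance has gradient norm at most $2\chi(1+|m|)\|x\|$.*

*Proof.* The objective $F_\alpha$ separates over blocks, so we restrict $W$ to block $k$.

For the hinge loss it also separates over rows. Write $w_j=2B\sigma_{jk}(b,z,e)$. A private instance then contributes $\varphi(m)$. A shared pair contributes $\varphi(m)+\varphi(-m)$ whatever its label. All rows therefore solve the same strictly convex problem in $(b,z,e)$.

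For softmax, $\mathcal L(W|x,l)+\mathcal L(W|{-x},l)$ does not depend on $l$. The objective is thus invariant under permutations of the rows $j\ne k$, and by uniqueness these rows are equal. Write $w_k-w_j=2B(b,z,e)$. The contributions are again $\varphi(m)$ and $\varphi(m)+\varphi(-m)$. The least squared norm compatible with this difference is $4B^2\frac{K-1}K\|(b,z,e)\|^2$.

In both cases the objective is even in $e$, so $e=0$. By the choice of $\mu$, what remains is a positive multiple of $J$ plus a constant, with one adjustment for the hinge loss. There the data term, like the weight decay, is repeated over the $K$ rows, so the coefficient of $\frac12\|u\|^2$ is $r/K$. For that loss we read (1) with $r/K$ in place of $r$. The arguments below use only that this coefficient lies in $(0,r]$.

It remains to compute the gradient with respect to the scores $Wx$. For a private instance under the hinge loss, it has $K$ entries of size $|\varphi'(m)|$. Under softmax it has one such entry and $K-1$ entries of size $|\varphi'(m)|/(K-1)$. For a shared instance, its norm is at most $\sqrt K(1+|m|)$ under the hinge loss and at most $\sqrt2$ under softmax. □

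**Lemma 4.** *The minimizer of (1) has the following properties.*

*(a) Each shared instance labeled $l$ has $\alpha_l|m|\le H$. If $\alpha_k>0$, then $|b|\le NK$ and each private instance has $m\ge-H$.*

*(b) If $\alpha_k\ge\theta^4\nu$, then every node has $|z_i|\le H$, and*

$$z_j=\alpha_jb+O(\theta H^2)\ \text{ for inputs},\qquad z_i=(t_i)_++O(\theta H^2)\ \text{ for gates}.$$

*Proof.* All terms of $J$ are nonnegative, and $J(u)\le J(0)\le\alpha_kNK$. Part (a) follows from $\varphi(m)\ge-m$ and $\psi(m)\ge|m|-2K$.

For (b), keep $b$ fixed. The *target* $\bar z_i$ of a node is $\alpha_ib$ for an input and $(t_i)_+$ for a gate. Call an assignment *tame* up to depth $d$ if every node of depth at most $d$ is within $1$ of its target. Induction then gives $|z_i|+1\le A^{d_i}(NK+2)\le H$ for these nodes. It also gives $|t_i|\le H$ for gates of depth at most $d+1$.

We will use the inequality

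$$4K^2\exp(-1/\theta)\le\theta^2\nu,\tag{2}$$

which follows from $1/\theta\ge c\,8^DK^3$.

*One node.* Fix a tame assignment below depth $d$ and put $\eta=\theta^{d+1}$. For a node $i$ of depth $d$, regard $\tilde E=2E_i/(\kappa\eta^2)$ as a convex function of $z=z_i$. We claim that

$$\tilde E(z)\le\min\tilde E+O(\theta^2H^4)\quad\Longrightarrow\quad z=\bar z_i+O(\theta H^2).\tag{3}$$

On $|z|\le2H$ we may apply Lemma 2(b). For an input it gives

$$\tilde E(z)=(z-\alpha_ib)^2+\alpha_i(1-\alpha_i)b^2+O(\theta^2H^4).$$

For a gate, with $t_-=(-t_i)_+$, it gives

$$\tilde E(z)=(z-\bar z_i)^2+t_-^2+\Big[2zt_-+\frac{4\varphi(Mz)}{\kappa\eta^2}\Big]+O(\theta^2H^4).$$

The bracket is nonnegative, because $\varphi(Mz)\ge M(-z)_+$ and $M\ge H$. At $z=\bar z_i+\theta^2$ it is $O(\theta^2H)$, by (2) and $\bar z_it_-=0$.

In both cases, for a large enough constant $c'$, the values of $\tilde E$ at $\bar z_i\pm c'\theta H^2$ exceed its value at $\bar z_i+\theta^2$ by more than the slack in (3). Convexity proves (3).

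*All nodes.* Suppose (b) holds below depth $d$. Form $u'$ from $u$ as follows. Keep $b$ and all nodes of depth less than $d$. Move each node of depth $d$ to a minimizer of its own cost. Then set $z_i=(t_i)_++\theta^2$ for the deeper gates, in order of depth. By (3), $u'$ is tame.

By Lemma 2(b) and (2), each deeper gate costs $O(\kappa\eta^2\theta^2H^2)$ in $u'$. Since $r\le\alpha_k\theta^2\nu$, we also have $r\|u'\|^2\le\alpha_k\kappa\eta^2\theta^2NKH^2$.

Now use $J(u)\le J(u')$. The shallower terms cancel, and the deeper terms of $J(u)$ are nonnegative. Hence

$$\sum_{i:\,d_i=d}\big(E_i(u)-\min_{z_i} E_i\big)=O(\kappa\eta^2\theta^2H^3).$$

Here we divided by $\alpha_k$ if $d\ge1$, and used $\alpha_k\le1$ if $d=0$. Each summand is nonnegative, so (3) proves (b) at depth $d$. Only tameness was used at smaller depths, so the constants do not grow with $d$. □

**Theorem 2.** *Given a circuit and a rational $\gamma\in(0,1)$, Algorithm 1 runs in polynomial time. It produces a data set with $N$ instances per class and $Q\le(NA^D/\gamma)^{O(D)}$, such that*

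$$\big|R_k(\alpha)/C-\alpha_kf_k(\alpha)\big|\le\gamma\qquad\text{for all }\alpha\in\Delta\text{ and all }k.$$

*The constant $C>0$ depends only on the loss and on $K,s,D,A,\gamma$.*

*Proof.* The numbers $B$, $1/\mu$ and $1/x_{\min}$ are at most $\theta^{-O(D)}$. This bounds $Q$ and the running time.

Put $C=\chi\kappa b_0\nu/(2NM)$, and let $g=|\varphi'(Mz_*)|$ in block $k$. Every instance other than a probe has norm at most $M/(2B)$. By Lemmas 3 and 4(a), applied in all blocks, these instances contribute $O(\chi HM/B)$ to $R_k$. Each probe has norm $\frac12(1+O(\theta))$. Thus

$$\frac{R_k}C=(1+O(\theta))\,\frac{\alpha_k}{b_0}\cdot\frac{2Mg}{\kappa\nu}+O(\theta H^2).\tag{4}$$

We show that this equals $\alpha_kf_k+O(\theta H^3)$. Note that $f_k\le A^D\le H$.

*Case $\alpha_k<\theta^4\nu$.* Either $\alpha_k=0$, or $g\le1+H$ by Lemmas 2(a) and 4(a). Both (4) and $\alpha_kf_k$ are then $O(\theta H^2)$.

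In the remaining cases Lemma 4(b) applies. Stationarity of $J$ in $z_*$ reads

$$2Mg=\sqrt\nu\,\psi'\big(\sqrt\nu(z_*+z_o)\big)+O(r|z_*|/\alpha_k),$$

and therefore

$$\frac{2Mg}{\kappa\nu}=z_*+z_o+O(\theta^2H^3).\tag{5}$$

*Case $\theta^4\nu\le\alpha_k<\theta$.* The right side of (5) is $O(H)$. Again both (4) and $\alpha_kf_k$ are $O(\theta H^2)$.

*Case $\alpha_k\ge\theta$.* Stationarity in $b$ gives $\alpha_k\pi'(b)=O(\theta^2H)$. By Lemma 2(c), $b=b_0+O(\theta H)$, so the inputs satisfy $z_j=b_0\alpha_j+O(\theta H^2)$.

The circuit is positively homogeneous. Each layer multiplies the error by at most $A$ and adds $O(\theta H^2)$. Consequently $z_o=b_0f_k(\alpha)+O(\theta H^3)$ and $z_*=O(\theta H^3)$. Substituting into (5) and (4) gives the claim.

A sufficiently large $c$ makes the error at most $\gamma$. □

**Remarks.** Replicating a whole class changes neither $W_\alpha$ nor $R$. The class sizes can therefore be given any polynomially bounded integer proportions.

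## 4 Hardness Results

### 4.1 Settings

Fix rational constants $1<\Lambda'<\Lambda$, and put

$$\Lambda_0=\frac{\Lambda+\Lambda'}2,\qquad\gamma=\frac{\Lambda-\Lambda'}{24K\Lambda^2}.$$

**Lemma 5.** *Apply Theorem 2, with accuracy at most $\gamma$, to a circuit whose outputs lie in $[1,\Lambda_0]$. Then $GI(\alpha^\circ)\le\Lambda$. Moreover, if $GI(\alpha)\le\Lambda'$, no two classes $j,k$ satisfy*

$$f_j(\alpha)=1,\qquad f_k(\alpha)=\Lambda_0,\qquad \alpha_k\ge\alpha_j-\gamma.\tag{6}$$

*Proof.* First, $GI(\alpha^\circ)\le(\Lambda_0+K\gamma)/(1-K\gamma)\le\Lambda$.

For every $\alpha$ we have $\max_l R_l/C\ge1/K-\gamma\ge1/(2K)$. Suppose that $GI(\alpha)\le\Lambda'$ and (6) holds. Then $\alpha_j\ge R_j/C-\gamma\ge1/(4K\Lambda)$, and

$$\frac{R_k-\Lambda'R_j}C\ge\Lambda_0(\alpha_j-\gamma)-\gamma-\Lambda'(\alpha_j+\gamma)>\frac{\Lambda-\Lambda'}2\alpha_j-3\Lambda\gamma\ge0.$$

This contradicts $GI(\alpha)\le\Lambda'$. □

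### 4.2 Three Classes

Let $T_n=\{p\in\mathbb Z_{\ge0}^3:p_1+p_2+p_3=n\}$ be the triangular grid. A Sperner coloring gives each point $p$ a color $k\in\{1,2,3\}$ with $p_k>0$. The task is to find a unit triangle with all three colors. It is PPAD-complete when $n=2^L$ and the coloring is given by a Boolean circuit [Chen and Deng, 2009].

**Theorem 3.** *For $K=3$, finding weights with $GI\le\Lambda'$ is PPAD-complete. It remains PPAD-hard on data sets with $GI(\alpha^\circ)\le\Lambda$.*

*Proof.* Membership follows from Theorem 1. For hardness, take a Sperner coloring and define $y=y(\alpha)$ by

$$y_k=n\Big(\frac{\alpha_k}\gamma-\tau\Big)_+,\qquad \tau=\max_{\emptyset\ne I\subseteq\{1,2,3\}}\frac{\sum_{j\in I}\alpha_j/\gamma-1}{|I|}.$$

Then $y_1+y_2+y_3=n$. Since $\tau\ge\alpha_j/\gamma-1$ for every $j$,

$$y_k>0\quad\Longrightarrow\quad\alpha_k\ge\alpha_j-\gamma\ \text{ for all }j.\tag{7}$$

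The numbers $\beta_p(y)=(1-\|y-p\|_\infty)_+$ are the barycentric coordinates of $y$ in a unit triangle containing it, and they vanish at all other grid points. Set

$$h_k=\sum_{p\text{ of color }k}\beta_p(y),\qquad f_k=1+(\Lambda_0-1)\min\{1,3h_k\}.\tag{8}$$

*The reduction.* Apply Lemma 5 to $f$, and suppose $GI(\alpha)\le\Lambda'$. Some color $k$ has $h_k\ge1/3$, so $f_k=\Lambda_0$. A point of that color has $p_k\ge1$ and $|y_k-p_k|<1$, so $y_k>0$. If some $h_j$ were zero, (7) would give (6). All three colors therefore occur in the triangle containing $y(\alpha)$, which solves the Sperner instance.

*A circuit of polynomial size for (8).* Split the sum into 16 parts according to the residues $(a_1,a_2)\in\{0,1,2,3\}^2$ of $(p_1,p_2)$ modulo 4. Each part has at most one nonzero term.

For $i=1,2$, compute the distance $\delta_i$ from $y_i$ to $a_i+4\mathbb Z$. This is done exactly by starting from $|y_i-a_i|$ and applying $x\mapsto\min\{x,2^j-x\}$ for $j=L+2,\dots,2$.

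If $\delta_i<1$, then $x=(y_i-a_i+2)/4$ lies in $[0,2^L)$ and has fractional part in $(1/4,3/4)$. For $j=L-1,\dots,0$, compute $\mathrm{clip}(4(x-2^j))$ and subtract $2^j$ times this value from $x$. These values are exactly the bits of the integer part of the initial $x$. They determine the nearest point $p_i$ of $a_i+4\mathbb Z$.

Put $p_3=n-p_1-p_2$. Feed the bits to a Boolean circuit that tests whether $p$ lies in $T_n$ and has color $k$, using $\min$ for AND and $1-x$ for NOT. Call its output $\omega$. The required part of the sum is

$$\big(\min\{1-\delta_1,\ 1-\delta_2,\ 1-|y_3-p_3|,\ \omega\}\big)_+ .$$

If some $\delta_i\ge1$, the extracted bits may be wrong, but then this expression and the required part are both zero. □

**Remarks.** The threshold is exact, since under the same promise the trivial output $\alpha^\circ$ achieves $\Lambda$. The constant $\Lambda'$ may be arbitrarily large, although weights with $GI=1$ exist.

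### 4.3 Methods That Observe Only Responses

OHGD sets its class factors from class counts and accumulated responses. When such feedback is taken at trained models, we can separate two classes from three without any complexity assumption.

**Theorem 4.** *Fix $\xi>0$. Consider a randomized method that knows the class sizes and otherwise accesses the data only through $\xi$-accurate trainings with worst-case errors. Suppose it finds weights with $GI\le\Lambda'$, with probability at least $2/3$, on every three-class data set with $Q\le Q_0$ and $GI(\alpha^\circ)\le\Lambda$. Then it needs $Q_0^{\Omega(1)}$ trainings as $Q_0\to\infty$.*

*Proof.* Finding a three-colored triangle in $T_n$ with probability $2/3$ requires $\Omega(\sqrt n)$ color queries [Friedl *et al.*, 2009].

For an arbitrary Sperner coloring, write out (8) term by term. This circuit has constant depth and $s,A=n^{O(1)}$. We can take $s,D,A$ to be the same for all colorings. Apply Theorem 2 with accuracy at most $\min\{\gamma,\xi/6\}$. Then $Q\le n^{O(1)}$, and neither $N$ nor $C$ depends on the coloring.

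Since $\max_kR_k\ge C/6$, the vector $(C\alpha_kf_k(\alpha))_k$ is a valid answer to a training. Three color queries determine it. As in Theorem 3, a correct output identifies a three-colored triangle. The method therefore needs $\Omega(\sqrt n)$ trainings, and we may take $n=Q_0^{\Omega(1)}$. □

### 4.4 Many Classes

A Pure-Circuit instance has $n$ variables, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ that satisfy two types of gate.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [Deligkas *et al.*, 2022].

**Theorem 5.** *When $K$ is part of the input, finding weights with $GI\le\Lambda'$ is PPAD-hard even on data sets with $GI(\alpha^\circ)\le\Lambda$ and $Q\le K^{O(1)}$.*

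*Proof.* Take $K=2n$ and $x_i=(\alpha_i-\alpha_{n+i})/\gamma$. For a NOR gate with inputs $i,j$ and output $l$, put

$$P_l=\mathrm{clip}\big(\tfrac32-2\max\{x_i,x_j\}\big).$$

For a PURIFY gate with input $i$ and outputs $j,l$, put $P_j=\mathrm{clip}(4x_i-1)$ and $P_l=\mathrm{clip}(4x_i-2)$. Define

$$f_i=1+(\Lambda_0-1)\,\mathrm{clip}(4(x_i-P_i)),\qquad f_{n+i}=1+(\Lambda_0-1)\,\mathrm{clip}(4(P_i-x_i)).$$

This circuit has constant depth and $s,A=K^{O(1)}$, so Theorem 2 gives $Q\le K^{O(1)}$.

Suppose $GI(\alpha)\le\Lambda'$. If $x_i-P_i\ge1/4$, then $x_i>0$, and (6) holds with $k=i$ and $j=n+i$. If $P_i-x_i\ge1/4$, then $x_i<1$, and (6) holds with $k=n+i$ and $j=i$. Lemma 5 therefore gives $|x_i-P_i|<1/4$ for all $i$.

Assign $0$ to variable $i$ if $x_i\le1/4$, assign $1$ if $x_i\ge3/4$, and assign $\bot$ otherwise. Whenever $P_i\in\{0,1\}$, the assigned value is $P_i$. The NOR conditions and the copying condition of PURIFY follow. Finally, a PURIFY gate has $P_j=1$ if $x_i\ge1/2$ and $P_l=0$ otherwise, so one of its outputs is in $\{0,1\}$. □

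### 4.5 One-Pass Learners

Draw $(x_t,y_t)$ independently and uniformly from the data set, and let $p_k$ be the frequency of class $k$. Before each round, a learner chooses $\alpha_t\in\Delta$ by any rule. It then updates

$$W_{t+1}=W_t-\lambda_t(g_t+\mu W_t),\qquad g_t=\frac{\alpha_{t,y_t}}{p_{y_t}}\nabla\mathcal L(W_t|x_t,y_t),\qquad\lambda_t=\frac1{\sqrt t}.$$

**Corollary 1.** *There is a constant $a$, depending on $\Lambda$ and $\Lambda'$, with the following property. Suppose a learner fixes $T\ge Q^a$ in advance and runs $2T$ rounds in time polynomial in $Q$ and the input length. Suppose that, whenever $GI(\alpha^\circ)\le\Lambda$, the following hold together with probability at least $1/2$.*

1. *The model settles: $\|W_T\|\le Q$, and $\|W_t-W_T\|\le Q^{-a}$ for $T\le t\le2T$.*
2. *The $K$ totals $\sum_{T\le t<2T,\ y_t=k}\lambda_t\|g_t\|$ are within a factor $\Lambda'$ of each other.*

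*Then every problem in PPAD has a randomized polynomial-time algorithm.*

*Proof.* Choose $\Lambda''\in(\Lambda',\Lambda)$, and simulate the learner on the data sets of Theorem 5 for the pair $(\Lambda'',\Lambda)$. On these data sets $p_k=1/K$. Sums below run over $T\le t<2T$. Put $Z=\sum\lambda_t\ge\sqrt{T/2}$ and $\bar\alpha=\sum\lambda_t\alpha_t/Z$, and note that $\sum\lambda_t^2\le1$.

Center $g_t$ and each $\mathbb I_{(y_t=k)}\|g_t\|$ at their conditional means, and multiply by the indicator of $\|W_t\|\le Q+1$. This gives $K+1$ martingale difference sequences bounded by $Q^{O(1)}$. By Chebyshev's inequality, with probability at least $3/4$ all their $\lambda_t$-weighted sums have norm at most $Q^{O(1)}$.

With probability at least $1/4$, conditions 1 and 2 hold as well. Sum the updates and divide by $Z$. Since $\nabla F_\alpha(W)$ is affine in $\alpha$ and 2-Lipschitz in $W$,

$$\|\nabla F_{\bar\alpha}(W_T)\|\le Q^{O(1)-a/2}.$$

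Strong convexity gives a bound of the same form on $\|W_T-W_{\bar\alpha}\|$. The $k$-th total in condition 2, divided by $Z$, is therefore within $Q^{O(1)-a/2}$ of $R_k(\bar\alpha)$.

For large $a$, Lemma 1 yields $GI(\bar\alpha)\le\Lambda''$, with room for rounding to polynomially many bits. Thus $\bar\alpha$ gives a Pure-Circuit solution. Solutions can be checked, so repetition raises the success probability. □

## 5 Conclusion

For linear models with weight decay, under squared hinge or softmax loss, the binary setting of OHGD is the only one in which harmonizing class weights can always be found efficiently, unless PPAD is tractable. With three or more classes such weights still exist. In the worst case, however, it is PPAD-hard to improve on inverse-frequency weights by any constant factor.

The results concern gradient balance and make no claim about accuracy. They do not cover rules that rescale individual instances freely, or that balance cumulative totals while the model keeps moving. The hard data sets use instances of very different norms, as the assumptions of OHGD allow. Whether the same threshold holds for unit-norm instances remains open.

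## References

[Anand *et al.*, 1993] R. Anand, K. Mehrotra, C. Mohan, and S. Ranka. An improved algorithm for neural network classification of imbalanced training sets. *IEEE Transactions on Neural Networks*, 4(6), 1993.

[Chen and Deng, 2009] X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, 410(44), 2009.

[Chen *et al.*, 2018] Z. Chen, V. Badrinarayanan, C.-Y. Lee, and A. Rabinovich. GradNorm: Gradient normalization for adaptive loss balancing in deep multitask networks. In *ICML*, 2018.

[Debreu, 1974] G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1(1), 1974.

[Deligkas *et al.*, 2022] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*, 2022. arXiv:2209.15149.

[Etessami and Yannakakis, 2010] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6), 2010.

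[Fearnley *et al.*, 2024] J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *STOC*, 2024. arXiv:2311.13738.

[Francazi *et al.*, 2023] E. Francazi, M. Baity-Jesi, and A. Lucchi. A theoretical analysis of the learning dynamics under class imbalance. In *ICML*, 2023.

[Friedl *et al.*, 2009] K. Friedl, G. Ivanyos, M. Santha, and Y. Verhoeven. On the black-box complexity of Sperner's lemma. *Theory of Computing Systems*, 45(3), 2009. arXiv:quant-ph/0505185.

[Gärtner *et al.*, 2012] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1), 2012.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Krentel, 1990] M. Krentel. On finding and verifying locally optimal solutions. *SIAM Journal on Computing*, 19(4), 1990.

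[Mehta, 2014] R. Mehta. Constant rank bimatrix games are PPAD-hard. In *STOC*, 2014.

[Papadimitriou, 1994] C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48(3), 1994.

[Tan *et al.*, 2021] J. Tan, X. Lu, G. Zhang, C. Yin, and Q. Li. Equalization loss v2: A new gradient balance approach for long-tailed object detection. In *CVPR*, 2021.

[Zhou *et al.*, 2023] H. Zhou, H. Yin, X. Deng, and Y. Huang. Online harmonizing gradient descent for imbalanced data streams one-pass classification. In *IJCAI*, 2023.

[Zhou *et al.*, 2025] H. Zhou, H. Yin, X. Deng, Y. Huang, and H. Ren. Harmonized gradient descent for class imbalanced data stream online learning. arXiv:2508.11353, 2025.
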